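# Optimal Selection Error Exponents via Multiple Data Splitting for Weak Signals and Independent Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple data splitting (MDS), due to Dai, Lin, Xing and Liu, combines many runs of a Lasso + OLS selection rule through their inclusion rates. Its original guarantees require each run to have non-vanishing power. We determine what MDS achieves when a single run has almost none.

We study a linear model with $p$ independent Gaussian features, about $s$ of them relevant, where $s$ and the sample size $n$ are powers of $p$. The Lasso keeps polynomially more than $s$ and polynomially fewer than $n$ features. The minimum signal lies above the information limit for selection but below the screening threshold of one split. For equal halves and $s\ge p^{1/3}$, a single run at level $q$ then has false discovery proportion tending to $q$ and worst-case power tending to zero. Nevertheless, MDS with $(p/s)^{3-2\sqrt2}$ splits, and ties broken by index, has false discovery rate tending to zero and power tending to one. It even attains the full-data minimax exponent of the Hamming error, for every fixed $q$.

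We prove a matching lower bound for fewer splits, valid for arbitrary screens of the same size, design-dependent splits and arbitrary aggregation. In particular, no exponent smaller than $3-2\sqrt2$ works throughout this regime.

## 1 Introduction

### 1.1 Background for the power of data splitting

Screen-and-clean methods reduce the dimension on one part of the sample and assess the surviving features on the other (Wasserman and Roeder, 2009). A feature lost in screening cannot be recovered in that run, so it is common to repeat the split. Examples include multi-split p-values (Meinshausen, Meier and Bühlmann, 2009) and the related stability selection (Meinshausen and Bühlmann, 2010).

Dai, Lin, Xing and Liu (2023) proposed a single-split procedure, DS, which controls the false discovery rate (FDR) through mirror statistics. They also proposed an aggregate, MDS, whose general guarantee assumes consistent ranking and a DS power bounded away from zero. Their result for linear models allows correlated designs. It requires coefficients much larger than $\sqrt{s\log p/n}$, and then one split already has power tending to one. They observed empirically that MDS both lowers the FDR and raises the power, related its ranking to that of the p-values for Normal means, and left a finer power analysis open.

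Later work addresses neighbouring questions. Ren and Barber (2024) aggregate runs through e-values. Sun, Cai and Zhong (2025) show that their stabilizer preserves the power of a base procedure, under ranking conditions and non-vanishing base power. Ramdas (2026) gives an error guarantee for the normalized selection frequencies themselves. For a single hypothesis, power gains from repeated splitting are studied by Dunn et al. (2023) and Guo and Shah (2025).

The closest power analyses are those of Ke, Liu and Ma (2024), for knockoffs and Gaussian mirrors, and Guo, Lin and Liu (2026), for mirror statistics from one split. Both use rare and weak signals, for which the full-data minimax Hamming exponent is known (Genovese et al., 2012; Ji and Jin, 2012). We know of no earlier determination of the error exponent of MDS.

### 1.2 Motivations and main contributions

We ask how much of the loss from splitting can be recovered by repetition, and how many splits this takes. Our answers concern independent Gaussian features and signals between the information limit and the screening threshold (Assumptions 1 and 2).

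- We bound from below the Hamming error of every procedure that selects from the union of $m$ screens. The bound is explicit in $m$, the split ratio and the screen size (Proposition 3).
- MDS attains this exponent whenever it is positive, under a lower bound on $s$ and an upper bound on the screen size (Assumption 3, Proposition 2). Thus MDS can find almost all relevant features when each run finds a vanishing fraction (Proposition 1).
- Some lower bound on $s$ is necessary for MDS. A rule with an oracle cutoff attains the exponent without it (Proposition 4).

The main observation concerns the MDS cutoff. If every run has false discovery proportion (FDP) close to $q$, the null features carry total inclusion rate close to $q$. MDS discards total rate close to $q$. Hence the rate on retained null features nearly equals the rate on discarded relevant features, and $q$ cancels. MDS therefore balances the two kinds of error, which explains how its FDR can fall far below the nominal level.

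Section 2 analyzes DS and MDS, Section 3 gives the limits, and Section 4 concludes. Proofs are in the Supplementary Materials.

## 2 Data Splitting below the Screening Threshold

### 2.1 Single data splitting

Let $y=X\beta+\epsilon$. Write $S_1$ for the support of $\beta$ and $S_0$ for its complement. A selection $\widehat S$ has Hamming error $H=|\widehat S\cap S_0|+|S_1\setminus\widehat S|$ and power $\mathbb E|\widehat S\cap S_1|/|S_1|$. All exponents and the level $q\in(0,1)$ are fixed as $p\to\infty$.

**Assumption 1 (Model).** The entries of $X\in\mathbb R^{n\times p}$ and $\epsilon$ are independent $N(0,1)$ variables, and $n=p^{\theta+o(1)}$ with $\theta\in(0,1)$. With $s=p^{1-\vartheta}$, $\vartheta\in(0,1)$, and $\omega=\sqrt{2\log p/n}$, the coefficient vector belongs to
$$\mathcal B=\Big\{\beta:\ s/2\le |S_1|\le 2s,\ \ \min_{j\in S_1}|\beta_j|\ge\sqrt r\,\omega\Big\}.$$

A fixed fraction $\rho\in[1/2,1)$ of the sample is used for screening, and we take $\rho n$ to be an integer. The Lasso penalty is indexed by $\kappa>0$ through $a=\sqrt{\kappa/\rho}$. The following is the Lasso + OLS procedure of Dai et al. with their recommended mirror statistic.

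**Algorithm 1 (DS).**

1. Draw a uniformly random set $A$ of $\rho n$ observations.
2. Let $\widehat\beta^{(1)}$ minimize $\|y_A-X_Aw\|_2^2/(2\rho n)+a\omega\|w\|_1$, and call its support $\widehat S^{(1)}$ the screen.
3. Obtain $\widehat\beta^{(2)}$ by OLS on the screened features, using the observations outside $A$.
4. Put $M_j=\operatorname{sign}(\widehat\beta^{(1)}_j\widehat\beta^{(2)}_j)(|\widehat\beta^{(1)}_j|+|\widehat\beta^{(2)}_j|)$ on the screen, and $M_j=0$ elsewhere.
5. Select $\{j:M_j>\tau_q\}$, where
$$\tau_q=\inf\left\{t>0:\frac{\#\{j:M_j<-t\}}{\#\{j:M_j>t\}\vee1}\le q\right\}.$$

**Assumption 2 (Signal range).** $\kappa<\vartheta<r<\kappa/\rho$.

The screen has about $p^{1-\kappa}$ features, so $\kappa<\vartheta$ makes it larger than the true model. The value $r=\vartheta$ is the known information limit for achieving $H=o(s)$. The last inequality places the minimum signal below the Lasso threshold $a\omega$.

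**Assumption 3.**

1. (Screen size) $\kappa>1-\theta$.
2. (Number of signals) $\vartheta\le 2\rho/(1+\rho)$. For equal halves, this is $s\ge p^{1/3}$.

**Proposition 1.** *Under Assumptions 1–3, uniformly over $\mathcal B$, DS satisfies $\mathbb E|\widehat S^{(1)}|\le p^{1-\kappa+o(1)}$ and $\mathrm{FDP}\to q$ in probability. If every nonzero coefficient has magnitude $\sqrt r\,\omega$, then with probability tending to one DS selects*
$$s\,p^{-(\sqrt\kappa-\sqrt{\rho r})^2+o(1)}$$
*features. In particular, its power then tends to zero.*

### 2.2 Multiple data splitting

**Algorithm 2 (MDS).**

1. Run Algorithm 1 on $m$ independent splits, obtaining selections $\widehat S_{[1]},\dots,\widehat S_{[m]}$. Compute the inclusion rates
$$\widehat I_j=\frac1m\sum_{k=1}^m\frac{\mathbb 1(j\in\widehat S_{[k]})}{|\widehat S_{[k]}|\vee1}.$$
2. Order the features by increasing rate, breaking ties by index.
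3. Discard the longest initial segment with total rate at most $q$, and select the rest.

The original algorithm also discards every feature tied with the last discarded one, although its power proof counts selections as we do. The convention matters, because features selected in every run have the same rate.

Write $\widehat I(T)=\sum_{j\in T}\widehat I_j$. The balancing property is deterministic.

**Lemma 1.** *Suppose $\mathcal N\subseteq S_0$ and $h>0$ satisfy*
$$|\widehat I(S_0)-q|\le\widehat I(\mathcal N),\qquad \widehat I_j<h\ \text{ for all } j\in S_0\setminus\mathcal N.$$
*Then the numbers of false negatives and false positives of MDS obey*
$$\mathrm{FN}\le\#\{j\in S_1:\widehat I_j<h\}+2\widehat I(\mathcal N)/h,\qquad \mathrm{FP}\le|\mathcal N|+\mathrm{FN}.$$

Let $m=p^{\mu+o(1)}$ with $\mu\ge0$, and define
$$\gamma=\min\left\{\frac{r-\vartheta}{2\sqrt r},\ \ \frac{\sqrt{\rho r}+\sqrt{(1-\rho)\mu}-\sqrt\kappa}{\sqrt\rho}\right\}.\tag{1}$$
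The first term gives the full-data minimax error $s\,p^{-(r-\vartheta)^2/(4r)+o(1)}$. The second is the constraint from having only $m$ splits.

**Proposition 2.** *Under Assumptions 1–3, if $\gamma>0$, then for every fixed $q\in(0,1)$ MDS satisfies*
$$\sup_{\beta\in\mathcal B}\mathbb E H\le s\,p^{-\gamma^2+o(1)}.$$
*In particular, its FDR tends to zero and its power tends to one, uniformly over $\mathcal B$.*

MDS uses neither $\vartheta$ nor $r$. Its penalty only has to lie in the range allowed by the assumptions.

## 3 Limits of Repeated Splitting

### 3.1 A lower bound for general procedures

Let $\Xi$ denote auxiliary randomness. An *$m$-split procedure with budget $\kappa$* consists of:

1. sets $A_1,\dots,A_m$ of $\rho n$ observations, chosen as functions of $(X,\Xi)$;
2. screens $C_k$, each a function of $(X,y_{A_k},\Xi)$, with $\max_k\sup_{\mathcal B}\mathbb E|C_k|\le p^{1-\kappa+o(1)}$;
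3. a selection $\widehat S\subseteq\bigcup_kC_k$, computed from all the data in any way.

The procedure may know all the exponents and use unlimited computation. MDS belongs to this class by Proposition 1. Any method whose screens have at most $n$ features, as OLS requires, has budget $1-\theta$.

**Proposition 3.** *Under Assumptions 1 and 2, every $m$-split procedure with budget $\kappa$ satisfies the following.*

*(a) If $\gamma\ge0$, then $\sup_{\mathcal B}\mathbb EH\ge s\,p^{-\gamma^2-o(1)}$.*

*(b) If $\gamma<0$, then its worst-case power over $\mathcal B$ tends to zero.*

Under Assumptions 1–3 there is therefore a sharp transition in the number of splits, at
$$\mu^*=\frac{(\sqrt\kappa-\sqrt{\rho r})^2}{1-\rho}.$$
Below it, no procedure in the class has non-vanishing worst-case power. Above it, MDS has the best error exponent in the class.

**Remark 1 (Equal halves).** Take $\rho=1/2$ and $\mu=(\sqrt2-1)^2\vartheta$, so that $m\approx(p/s)^{3-2\sqrt2}\approx(p/s)^{0.172}$. The second term of (1) exceeds $\sqrt r-\sqrt\vartheta$, which exceeds the first. Hence MDS attains the full-data minimax exponent whenever Assumptions 1–3 hold.

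The classes $\mathcal B$ shrink as $r$ grows. So if $\max(1-\theta,\vartheta/2)<\kappa<\vartheta\le2/3$, this MDS has vanishing FDR and power tending to one for *every* $r>\vartheta$.

For any smaller $\mu$, take $1-\theta<\vartheta<r$ with both ends close to $\vartheta$. Proposition 3(b) then applies to every procedure with screens of at most $n$ features.

**Remark 2 (Other aggregation rules).** The proof of Proposition 3(b), with $m=1$, gives a prior under which each screen contains $o(s)$ relevant features in expectation. By Markov's inequality, any rule that requires a feature to be screened in a fixed fraction of the splits has vanishing worst-case power, however large $m$ is. Within the budget, this covers stability selection with a fixed frequency threshold and multi-split p-values with a fixed minimum quantile.

Likewise, for the equal signals of Proposition 1, an average DS run selects $o(s)$ features. A rule that keeps this many features, such as that of Sun et al. (2025) applied to DS, also has vanishing power. MDS succeeds by selecting far more features than a typical run.

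### 3.2 Very sparse models

**Proposition 4.** *Suppose Assumptions 1, 2 and 3.1 hold and $\gamma>0$.*

*(a) Some $m$-split procedure with budget $\kappa$, which knows $\vartheta$ and $r$, has $\sup_{\mathcal B}\mathbb EH\le s\,p^{-\gamma^2+o(1)}$.*

*(b) If $q<1/2$ and $1-\vartheta<(\sqrt\kappa-\sqrt{\rho r})^2$, then MDS has $\sup_{\mathcal B}\mathbb EH/s\to\infty$.*

Part (b) applies, for example, with $\rho=\theta=1/2$, $\mu=1$ and $(\kappa,\vartheta,r)=(0.94,0.95,0.96)$. So Assumption 3.2 cannot simply be deleted from Proposition 2. We do not claim that its constant is optimal.

## 4 Concluding Remarks

Under Assumptions 1–3, repeated splitting moves the boundary for successful selection from the screening threshold to the information limit. Once there are enough splits for any procedure to succeed, no other screen of the same size and no other aggregation improves on the error exponent of MDS.

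The results concern exponents, a known noise level and a deterministic penalty. They do not cover cross-validated tuning. Independence of the features is also important: it keeps the null mirror statistics symmetric even when the screen misses most relevant features. Correlated designs, and the sparsity range between Propositions 2 and 4(b), remain open.

## 5 Supplementary Materials

### 5.1 Notation and two approximations

Put $L=\log p$ and $b_j=\beta_j/\omega$. The letter $c$ denotes a positive constant that may change.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-C})$ for every $C$, uniformly over $\mathcal B$. We write $x\lesssim x'$ if, for each fixed $\zeta>0$, we have $x\le p^\zeta x'$ for large $p$ (w.o.p. for random quantities). We write $x\doteq x'$ if this holds in both directions. By Bernstein's inequality, a sum $N$ of independent indicators satisfies
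$$\tfrac12\mathbb EN-L^2\le N\le2\,\mathbb EN+L^2\quad\text{w.o.p.}\tag{2}$$

For a split $A$, define
$$U_j=b_j+\frac{\sum_{i\in A}X_{ij}\epsilon_i}{\rho n\omega},\qquad V_j=b_j+\frac{\sum_{i\notin A}X_{ij}\epsilon_i}{(1-\rho)n\omega},$$
$$Z_j=\rho U_j+(1-\rho)V_j,\qquad W_j=U_j-Z_j.$$
The variable $Z_j$ does not depend on the split.

Given $(\epsilon,A)$, all the $U_j$ and $V_j$ are independent Normal variables. W.o.p. their variances are $(1+o(1))/(2\rho L)$ and $(1+o(1))/(2(1-\rho)L)$. Thus $(U_j-b_j,V_j-b_j)$ lies in a set $D$ with conditional probability
$$\lesssim p^{-\inf_D\{\rho u^2+(1-\rho)v^2\}},$$
with a matching lower bound for open $D$. All counts over features below follow from these Gaussian tails and (2), conditionally on $(\epsilon,A)$.

For $z=\rho u+(1-\rho)v$ we have the identity
$$\rho u^2+(1-\rho)v^2=z^2+\frac{\rho}{1-\rho}(u-z)^2.\tag{3}$$
Define $z_*=(r+\vartheta)/(2\sqrt r)$ and
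$$v(z)=\frac{z-\rho a}{1-\rho},\qquad\psi(z)=\frac{\rho(a-z)^2}{1-\rho},\qquad F(z)=z^2+\psi(z)=\kappa+(1-\rho)v(z)^2.$$
On $[\sqrt\vartheta,\sqrt r]$, Assumption 2 gives $0<v(z)<z<a$, and hence $F(z)<\vartheta+(1-\rho)r$. On this interval $\psi$ is strictly decreasing, and
$$\psi(z)\le\psi(\sqrt\vartheta)<\vartheta(1-\sqrt\rho)/(1+\sqrt\rho)<1.$$

Let $\bar a=\sqrt{\vartheta/\rho}>a$. Since $\vartheta<r<\bar a^2$, we have $z_*<(1+\rho)\bar a/2$. For $z\in[\sqrt\vartheta,z_*]$, replacing $a$ by $\bar a$ in $\psi$ gives
$$F(z)<\vartheta+\frac{(z-\rho\bar a)^2}{1-\rho}<\vartheta+\frac{(1-\rho)\vartheta}{4\rho}.$$
Under Assumption 3.2 the right side is at most $(1+\vartheta)/2$. The two bounds on $F$ then yield
$$\sqrt s+s\,p^{-(1-\rho)r}\le p^{1-F(z)-c}\qquad\text{for } z\in[\sqrt\vartheta,z_*].\tag{4}$$

Lemmas 2 and 3 use Assumptions 1, 2 and 3.1 only. Write $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$.

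**Lemma 2.** *For a fixed split, w.o.p., $|\widehat S^{(1)}|\lesssim p^{1-\kappa}$ and*
$$\widehat\beta^{(1)}_j=\omega\operatorname{soft}(U_j+o(1),a)\ \text{ for all }j,\qquad\widehat\beta^{(2)}_j=\omega(V_j+o(1))\ \text{ for }j\in\widehat S^{(1)}.$$
*The errors are bounded by a common deterministic sequence tending to zero.*

*Proof.* We combine iterative thresholding (Daubechies et al., 2004) with a leave-one-out argument in the spirit of Javanmard and Montanari (2018).

Put $n_1=\rho n$, $G=X_A^\top X_A/n_1$ and $\eta_j=\omega(U_j-b_j)$. Choose $\kappa'$ and $a'>0$ with $1-\theta<\kappa'<\rho a'^2<\kappa$. Let
$$d=\lceil p^{1-\kappa'}\rceil,\qquad B=S_1\cup\{j:|\eta_j|>a'\omega\}.$$
W.o.p., $|B|\le d$ and $\|\eta\|_\infty\le L\omega$.

The singular values of an $n_1\times6d$ standard Gaussian matrix lie within $\sqrt{6d}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound with $t^2=14dL$ gives, w.o.p.,
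$$\max_{|J|\le6d}\|(G-I)_{JJ}\|_{\rm op}\le\delta:=C\sqrt{dL/n}\le p^{-c}.\tag{5}$$

*Locating the Lasso solution.* The Lasso solutions are the fixed points of
$$T(w)=\operatorname{soft}\big(\beta+\eta+(I-G)(w-\beta),\,a\omega\big).$$
The solution is almost surely unique, because the design has a density (Tibshirani, 2013). Let $\Omega=3L\sqrt d\,\omega$, and consider the closed set
$$\mathcal C=\{w:|\operatorname{supp}(w)\setminus B|\le d,\ \|w-\beta\|_2\le\Omega\},$$
which contains $\beta$.

Take $w\in\mathcal C$. If $T(w)$ had $d$ nonzero coordinates outside $B$, then (5) would give $(a-a')\omega\sqrt d\le\delta\Omega$, which is false for large $p$. So $T(w)-\beta$ has at most $2d$ nonzero coordinates, and
$$\|T(w)-\beta\|_2\le\sqrt{2d}\,(L+a)\omega+\delta\Omega\le\Omega.$$
Thus $T$ maps $\mathcal C$ into itself. Differences of elements of $\mathcal C$ have at most $3d$ nonzero coordinates, so (5) makes $T$ a $\delta$-contraction on $\mathcal C$. Hence $\widehat\beta^{(1)}\in\mathcal C$ and $|\widehat S^{(1)}|\le2d$. Letting $\kappa'\uparrow\kappa$ gives the size bound.

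*Coordinates of the Lasso solution.* Let $\widetilde w$ minimize the Lasso objective subject to $w_j=\beta_j$. It is independent of the column $X_{A,j}$. It is the fixed point of the map obtained by replacing the $j$th output of $T$ by $\beta_j$, and this map is also a $\delta$-contraction of $\mathcal C$. Therefore $\widetilde w\in\mathcal C$ and
$$\|\widehat\beta^{(1)}-\widetilde w\|_2\le|\widehat\beta^{(1)}_j-\beta_j|+\delta\|\widehat\beta^{(1)}-\widetilde w\|_2.$$

Define $e_j$ by $\omega e_j=[(I-G)(\widehat\beta^{(1)}-\beta)]_j$. The vector $X_A(\widetilde w-\beta)$ is independent of $X_{A,j}$, and w.o.p. has norm at most $2\Omega\sqrt{n_1}$. Hence, w.o.p.,
$$\omega|e_j|\le\frac{|X_{A,j}^\top X_A(\widetilde w-\beta)|}{n_1}+2\delta|\widehat\beta^{(1)}_j-\beta_j|\le\frac{2L\Omega}{\sqrt{n_1}}+2\delta\omega(L+a+|e_j|).$$
It follows that $\max_j|e_j|\le p^{-c}$, which proves the first expansion.

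*The OLS step.* Condition on the first part, and put $n_2=n-n_1$ and $J=\widehat S^{(1)}$. Since $\widehat\beta^{(1)}\in\mathcal C$, we have $\|\beta_{J^c}\|_2\le\Omega\le p^{-c}$. Let $\epsilon'=\epsilon_{A^c}+X_{A^c,J^c}\beta_{J^c}$.

For $j\in J$, write $x=X_{A^c,j}$, and let $Q$ project onto the orthogonal complement of the other screened columns. Then
$$\widehat\beta^{(2)}_j-\beta_j=x^\top Q\epsilon'/x^\top Qx.$$
The vector $x$ is independent of $(Q,\epsilon',\epsilon_{A^c})$. Chi-square concentration gives, w.o.p., $x^\top Qx=n_2(1+O(p^{-c}))$ and
$$\|Q\epsilon'-\epsilon_{A^c}\|_2\le2\Omega\sqrt{n_2}+2\sqrt d\le p^{-c}\sqrt{n_2}.$$
Thus $|x^\top(Q\epsilon'-\epsilon_{A^c})|/n_2\le Lp^{-c}/\sqrt{n_2}=o(\omega)$. Finally, $x^\top\epsilon_{A^c}/n_2=\omega(V_j-b_j)=O(L\omega)$. This proves the second expansion. ∎

**Lemma 3.** *Each random split can be coupled with variables $W'_j$, independently across splits given the data, so that $\max_j|W_j-W'_j|=o(1)$ w.o.p. For fixed $0<x<x'\le\infty$, w.o.p. the data satisfy, for all $j$ and either sign,*
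$$\mathbb P\big(\pm W'_j\in(x,x')\mid X,\epsilon\big)\doteq p^{-\rho x^2/(1-\rho)}.$$

*Proof.* Draw independent uniform variables $t_1,\dots,t_n$ on $[0,1]$. Let $A$ index the $\rho n$ smallest, and let $A'=\{i:t_i\le\rho\}$. Put
$$W'_j=\frac1{\rho n\omega}\sum_i\big(\mathbb 1(i\in A')-\rho\big)X_{ij}\epsilon_i.$$
The same formula with $A$ gives $W_j$. W.o.p., $|A\triangle A'|\le L\sqrt n$ and $\|\epsilon\|_\infty\le L$. Given $(\epsilon,A,A')$, the difference $W_j-W'_j$ is then centered Normal with standard deviation at most $n^{-1/4+o(1)}$. This proves the first claim.

W.o.p., $\max_{i,j}|X_{ij}\epsilon_i|\le L^2$ and $\max_j|n^{-1}\sum_iX_{ij}^2\epsilon_i^2-1|\le n^{-1/4}$. The second bound follows from moment inequalities, since the summands have all moments. On this event, Taylor expansion gives, for each real $t$,
$$L^{-1}\log\mathbb E\big[e^{tLW'_j}\mid X,\epsilon\big]\to\frac{(1-\rho)t^2}{4\rho}.$$
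By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), a finite differentiable limit of this kind yields a large deviation principle at speed $L$. Its rate is the Legendre transform, here $\rho x^2/(1-\rho)$. The argument applies along every sequence of indices and of data in the event, so the estimate is uniform. ∎

### 5.2 Proof of Proposition 1

Define the deterministic quantity
$$K=\sum_{j\in S_1}p^{-\rho(a-|b_j|)_+^2}\le2s.$$

**Lemma 4.** *Under Assumptions 1–3, fix $z\in(\sqrt\vartheta,z_*)$. For a fixed split, the DS selection $\widehat S$ satisfies, w.o.p.:*

*(a) $0<\tau_q\le\omega v(z)$;*

*(b) $|\widehat S|\doteq K$;*

*(c) $K\,|\mathrm{FDP}-q|\lesssim\sqrt s+s\,p^{-(1-\rho)r}$;*

*(d) $\#\{j\in S_0\cap\widehat S:|Z_j|\ge z\}\doteq p^{1-F(z)}$.*

*Proof.* Since $\rho(a-\sqrt r)^2\le\psi(z)$,
$$K\ge\tfrac12\,p^{z^2-\vartheta}\,p^{1-F(z)}.\tag{6}$$
Both exponents are positive, the second by (4). We use Lemma 2 throughout.

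*Relevant features.* Screening requires $|U_j|\ge a-o(1)$, so $\lesssim K$ relevant features are screened. Suppose $b_j>0$, the other case being symmetric. The event $\{U_j\ge a+\zeta,\ V_j\ge\sqrt r\}$ implies $M_j>\omega v(z)$, and has probability $\gtrsim p^{-\rho(a+\zeta-b_j)_+^2}$. As $\zeta>0$ is arbitrary, $\gtrsim K$ relevant features have $M_j>\omega v(z)$.

A negative $M_j$ requires one of the two estimates to have the wrong sign. Since $\rho\ge1-\rho$,
$$D:=\#\{j\in S_1:M_j<0\}\lesssim1+s\,p^{-(1-\rho)r}.$$

*Null features.* If $|M_j|>\omega v(z)$, then $|U_j|\ge a-o(1)$ and $|U_j|+|V_j|\ge a+v(z)-o(1)$. For $u\ge a$ and $u+v\ge a+v(z)$, convexity and $\rho a\ge(1-\rho)v(z)$ give
$$\rho u^2+(1-\rho)v^2\ge F(z)+2\rho a(u-a)+2(1-\rho)v(z)(v-v(z))\ge F(z).$$
So $\lesssim p^{1-F(z)}$ null features have $|M_j|>\omega v(z)$. By (4) and (6), the ratio in Algorithm 1 tends to zero at $t=\omega v(z)$. Hence $\tau_q\le\omega v(z)$, and DS selects $\doteq K$ relevant features.

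*The FDP.* Let $N^\pm(t)=\#\{j\in S_0:\pm M_j>t\}$. Negating $X_{A^c,j}$ for a null $j$ preserves the law of the data, negates $M_j$, and leaves the other statistics unchanged. This is the flip-sign property of Barber and Candès (2015) and Candès et al. (2018). Given all magnitudes, the nonzero null statistics therefore have independent fair signs. Hoeffding's inequality and a union bound give, w.o.p.,
$$|N^+(t)-N^-(t)|\le L\sqrt{N^+(t)+N^-(t)}\quad\text{for all }t\ge0.\tag{7}$$

There are $\gtrsim p^{1-\kappa}\gg s$ screened null features. By (7), the ratio in Algorithm 1 tends to one at $t=0$. Thus $\tau_q>0$, which completes (a).

The nonzero magnitudes are almost surely distinct. Exactly one more statistic is therefore counted just below $\tau_q$, and it takes the ratio above $q$. With $R=|\widehat S|$, this gives
$$qR-1<\#\{j:M_j<-\tau_q\}\le qR.$$
Combining this with (7),
$$|N^+(\tau_q)-qR|\le1+D+L\sqrt{2R}=o(R).$$
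So $R$ is $(1-q+o(1))^{-1}$ times the number of selected relevant features. This proves (b), and the same display proves (c).

*Part (d).* Suppose $|u|\ge a$ and $z'=|\rho u+(1-\rho)v|\ge z$. By (3),
$$\rho u^2+(1-\rho)v^2\ge z'^2+\frac{\rho(a-z')_+^2}{1-\rho}\ge F(z),$$
since the middle expression increases for $z'\ge\rho a$. This gives the upper bound. Conversely, a null feature with $U_j>a+\zeta$ and $V_j>v(z)$ has $Z_j>z$, and is selected by (a). This event has probability at least $p^{-F(z)-O(\zeta)}$. ∎

Proposition 1 follows from Lemma 2, Lemma 4(b) and (c), and the bounds (4) and (6). For equal signals, $K=|S_1|\,p^{-(\sqrt\kappa-\sqrt{\rho r})^2}$. ∎

### 5.3 Proof of Lemma 1

Let $\mathcal D$ be the discarded set, so that $\widehat I(\mathcal D)\le q$. If no discarded relevant feature has rate at least $h$, the first bound is immediate. Otherwise every feature with rate below $h$ is discarded, so
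$$\widehat I(S_0\cap\mathcal D)\ge\widehat I(S_0)-\widehat I(\mathcal N)\ge q-2\widehat I(\mathcal N).$$
Hence $\widehat I(S_1\cap\mathcal D)\le2\widehat I(\mathcal N)$, and the first bound follows.

For the second bound we may assume $\mathrm{FP}>|\mathcal N|$. Let $t$ be the smallest retained rate. Maximality of $\mathcal D$ gives $\widehat I(\mathcal D)+t>q$, and in particular $t>0$. The $|\mathcal N|$ largest retained null rates sum to at least $\widehat I(\mathcal N)$. Therefore
$$\begin{aligned}\widehat I(\mathcal N)+t(\mathrm{FP}-|\mathcal N|)&\le\widehat I(S_0\setminus\mathcal D)\\&=\widehat I(S_0)-\widehat I(\mathcal D)+\widehat I(S_1\cap\mathcal D)\\&<\widehat I(\mathcal N)+t+t\,\mathrm{FN}.\end{aligned}$$
The counts are integers, so $\mathrm{FP}\le|\mathcal N|+\mathrm{FN}$. ∎

### 5.4 Proof of Proposition 2

Fix $g\in(0,\gamma)$, and put $z_0=\sqrt{\vartheta+g^2}$ and $z_1=\sqrt r-g$. The two terms of (1) give, respectively,
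$$\sqrt\vartheta<z_0<z_*<z_1<\sqrt r\qquad\text{and}\qquad\psi(z_1)<\mu.$$
Choose $\chi$ with $\psi(z_1)<\chi<\min\{\psi(z_0),\mu\}$. We apply Lemma 1 with
$$\mathcal N=\{j\in S_0:|Z_j|\ge z_0\},\qquad h=p^{-\chi}/K\ge p^{-2}.$$
Since $s\,p^{-g^2}=p^{1-z_0^2}$ is a positive power of $p$ by (4), the bound (2) gives
$$|\mathcal N|\lesssim s\,p^{-g^2},\qquad\#\{j\in S_1:|Z_j|<z_1\}\lesssim s\,p^{-g^2}.\tag{8}$$

Fix a sufficiently small $\zeta>0$. Call a split *good* if Lemma 2, the coupling bound of Lemma 3, and Lemma 4 with $z=z_0$ all hold for it, with tolerance $p^\zeta$. Each split is good w.o.p. By Markov's inequality, w.o.p. the fraction of bad splits is at most $p^{-3}$. Bad splits then contribute at most $p^{-3}$ to any sum of inclusion rates.

*Total null rate.* Averaging Lemma 4(b)–(d) over the good splits gives
$$\widehat I(\mathcal N)=\frac{p^{1-F(z_0)+O(\zeta)}}K,\qquad|\widehat I(S_0)-q|\le\frac{p^{O(\zeta)}\big(\sqrt s+s\,p^{-(1-\rho)r}\big)}K.$$
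By (4), $|\widehat I(S_0)-q|\le\widehat I(\mathcal N)$. Also,
$$\widehat I(\mathcal N)/h=s\,p^{-g^2}\,p^{\chi-\psi(z_0)+O(\zeta)}\le s\,p^{-g^2}.\tag{9}$$

*Features with $|Z_j|<z_0$.* On a good split, such a feature is screened only if $|W'_j|>a-z_0-\zeta$. Given the data, the number of splits with this property is binomial. By Lemma 3 and (2), it is at most $m\,p^{-\psi(z_0)+O(\zeta)}+L^2$. Hence, w.o.p. for all such $j$,
$$\widehat I_j\le\frac{p^{O(\zeta)}\big(p^{-\psi(z_0)}+p^{-\mu}\big)}K+p^{-3}<h.$$

*Features with $|Z_j|\ge z_1$.* By symmetry assume $Z_j\ge z_1$. Consider a good split with
$$a-z_1+\zeta<W'_j<a-z_1+2\zeta.\tag{10}$$
Then $U_j=Z_j+W_j\ge a+\zeta-o(1)$, and
$$V_j=Z_j-\frac{\rho W_j}{1-\rho}\ge v(z_1)-O(\zeta).$$
Since $v(z_1)>v(z_0)\ge\tau_q/\omega$, this run selects $j$.

By Lemma 3, (2) and $\mu>\psi(z_1)$, at least $m\,p^{-\psi(z_1)-O(\zeta)}$ splits satisfy (10). At most $mp^{-3}$ of them are bad. Hence, w.o.p. for all such $j$,
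$$\widehat I_j\ge p^{-\psi(z_1)-O(\zeta)}/K\ge h.$$

Lemma 1, (8) and (9) now give $H\lesssim s\,p^{-g^2}$ w.o.p. Since $H\le p$, the bound also holds in expectation. Letting $g\uparrow\gamma$ proves the risk bound. The statements on FDR and power follow from $\mathbb EH=o(s)$ and $|S_1|\ge s/2$. ∎

### 5.5 Proof of Proposition 3

Draw the $b_j$ independently, equal to $\sqrt r$ with probability $p^{-\vartheta}$ and to zero otherwise. This prior leaves $\mathcal B$ with probability at most $2e^{-cs}$, which is negligible in all the bounds below.

For feature $j$, condition on $\mathcal G_j=(X,\Xi,\beta_{-j})$. The data reduce to $y'=y-X_{-j}\beta_{-j}=\omega b_jX_j+\epsilon$. Let $P_0$ and $P_1$ be its laws for $b_j=0$ and $b_j=\sqrt r$. The statistic
$$Z=X_j^\top y'/(\omega\|X_j\|_2^2)$$
is sufficient.

*The full-data bound.* This part is standard (Genovese et al., 2012; Ji and Jin, 2012). When $\|X_j\|_2^2=n(1+o(1))$, the Bayes test thresholds $Z$ at $z_*+o(1)$. It misses a relevant feature with probability $p^{-(\sqrt r-z_*)^2+o(1)}$. Summing over $j$, every procedure has Bayes risk $\gtrsim s\,p^{-(\sqrt r-z_*)^2}$.

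Put $z_\mu=a-\sqrt{(1-\rho)\mu/\rho}$, so that $\gamma=\sqrt r-\max(z_*,z_\mu)$. It remains to treat $z_\mu>z_*$. In this case $\mu=\psi(z_\mu)<\psi(z_*)<1$. Fix $z\in(z_*,z_\mu)$ with $v(z)<\sqrt r$. Then $\psi(z)>\mu$ and $v(z)>0$.

*Design-dependent splits.* For fixed $j$ and a fixed set $T$ of at least $(1-\rho)n$ rows,
$$\mathbb P\Big(\big|\,\|X_{T,j}\|_2^2/|T|-1\big|>1/L\Big)\le2e^{-cn/L^2}.$$
The probability that some such $T$ has at least $L^3$ deviating columns is at most $2^n(2pe^{-cn/L^2})^{L^3}\to0$.

Call $j$ *regular* if it deviates on none of the sets $A_k$ and $A_k^c$. However the splits are chosen, with probability tending to one at most $2mL^3=o(p)$ features are irregular.

*One screen.* Fix a regular $j$ and a split $A=A_k$. Put $\rho_1=\|X_{A,j}\|_2^2/n$ and $\rho_2=\|X_{A^c,j}\|_2^2/n$. Define $U$ and $V$ like $Z$, using the rows in $A$ and $A^c$ respectively. Then $(\rho_1+\rho_2)Z=\rho_1U+\rho_2V$.

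The variable $U-Z$ is independent of $Z$, and is centered Normal with variance $(1+o(1))(1-\rho)/(2\rho L)$. Therefore
$$P_1(U>a\mid Z\le z)\le p^{-\psi(z)+o(1)}.\tag{11}$$

To handle $U\le a$, we change the measure on both parts. Let $\widetilde v=v(z)+o(1)$ solve $\rho_1a+\rho_2\widetilde v=(\rho_1+\rho_2)z$. Let $\widetilde P$ be the law of $y'$ when $b_j$ is replaced by $0$ on $A$ and by $\widetilde v$ on $A^c$. The screen sees no responses outside $A$, so
$$\widetilde P(j\in C_k)=P_0(j\in C_k)=:\alpha_{jk}.$$
Moreover,
$$\frac1L\log\frac{dP_1}{d\widetilde P}=\rho_1\{U^2-(U-\sqrt r)^2\}+\rho_2\{(V-\widetilde v)^2-(V-\sqrt r)^2\}.$$
Up to an additive constant, this equals
$$2\widetilde v\rho_1U+2(\sqrt r-\widetilde v)(\rho_1+\rho_2)Z,$$
which increases in both $U$ and $Z$. On $\{U\le a,\ Z\le z\}$ it is therefore at most its value at $(U,V)=(a,\widetilde v)$. By (3), that value is $\kappa-(\sqrt r-z)^2-\psi(z)+o(1)$. Thus
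$$P_1(j\in C_k,\ U\le a,\ Z\le z)\le\alpha_{jk}\,p^{\kappa-(\sqrt r-z)^2-\psi(z)+o(1)}.$$
Since $P_1(Z\le z)\ge p^{-(\sqrt r-z)^2-o(1)}$, combining with (11) gives
$$P_1(j\in C_k\mid Z\le z)\le(1+p^\kappa\alpha_{jk})\,p^{-\psi(z)+o(1)}.\tag{12}$$

*All screens.* Under the prior, $b_j$ is independent of $\mathcal G_j$, so
$$(1-p^{-\vartheta})\sum_j\mathbb E\alpha_{jk}\le\mathbb E|C_k|\le p^{1-\kappa+o(1)}.$$
Let $\pi_j=P_1(j\in\bigcup_kC_k\mid Z\le z)$. Summing (12) over $k$ and averaging over $j$,
$$\frac1p\sum_j\mathbb E\big[\pi_j\mathbb 1(j\text{ regular})\big]\le p^{\mu-\psi(z)+o(1)}\to0.$$
A feature outside all the screens cannot be selected. Hence, with $\Phi$ the standard Normal distribution function,
$$\begin{aligned}\mathbb E|S_1\setminus\widehat S|&\ge p^{-\vartheta}\sum_j\mathbb E\big[P_1(Z\le z)(1-\pi_j)\mathbb 1(j\text{ regular})\big]\\&\ge(1-o(1))\,s\,\Phi\big((z-\sqrt r+o(1))\sqrt{2L}\big).\end{aligned}$$

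If $\gamma\ge0$, then $z_\mu\le\sqrt r$ and every $z\in(z_*,z_\mu)$ is allowed. Letting $z\uparrow z_\mu$ proves (a).

If $\gamma<0$, then $z_\mu>\sqrt r$. Since $v(\sqrt r)<\sqrt r$, we may take $z$ slightly above $\sqrt r$. The expected number of missed features is then $(1-o(1))s$, so the expected number of true discoveries is $o(s)$. This proves (b). ∎

### 5.6 Proof of Proposition 4

(a) Run the Lasso and OLS steps on $\min(m,p)$ random splits. Select $j$ if, in some split, it is screened and
$$\big|\rho\{\widehat\beta^{(1)}_j+a\omega\operatorname{sign}(\widehat\beta^{(1)}_j)\}+(1-\rho)\widehat\beta^{(2)}_j\big|\ge z_*\omega.$$
By Lemma 2, w.o.p. the left side is $\omega(|Z_j|+o(1))$ for all screened features in all these splits.

Take $g,z_0,z_1$ as in Section 5.4. Every selected null feature has $|Z_j|\ge z_0$. Since $\psi(z_1)<\min(\mu,1)$, Lemma 3 shows that w.o.p. every feature with $|Z_j|\ge z_1$ is screened at least once, and so is selected. Gaussian tail bounds give $\mathbb EH\lesssim s\,p^{-g^2}$. Let $g\uparrow\gamma$.

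(b) Let every nonzero coefficient equal $\sqrt r\,\omega$. The expected number of relevant features in one screen is $\lesssim p^{1-\vartheta-\rho(a-\sqrt r)^2}\to0$. With probability tending to one, the screen is thus nonempty and entirely null.

On this event, by the flip-sign property, the statistic of largest magnitude is positive with probability $1/2$. DS then makes a nonempty selection with FDP one. Therefore $\mathbb E\widehat I(S_0)\ge1/2-o(1)$. Since $\widehat I(S_0)\le1$ and $q<1/2$, there is $c_0>0$ such that $\mathbb P(\widehat I(S_0)\ge q+2c_0)\ge c_0$ for large $p$.

Consider the null features with $|Z_j|\ge\sqrt\vartheta$. Their expected total rate is at most their expected number in one screen. As in the upper bound of Lemma 4(d), this is $\lesssim p^{1-\vartheta-\psi(\sqrt\vartheta)}$.

By Lemma 3 and the counting argument of Section 5.4, every other null feature is screened in a fraction $\lesssim p^{-\nu}$ of the splits, where
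$$\nu=\min\{\psi(\sqrt\vartheta),\mu\}>\psi(\sqrt r)>1-\vartheta.$$
Here $\mu>\psi(\sqrt r)$ because $\gamma>0$. So the first group has total rate tending to zero in probability, and each member of the second has rate $\lesssim p^{-\nu}$.

MDS discards total rate at most $q$. With probability at least $c_0/2$, it therefore retains rate at least $c_0$ from the second group. This requires $\gtrsim p^\nu\gg s$ false positives. ∎
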